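# A Short Proof of the High-Dimensional Consistency of Log-Likelihood-Based Information Criteria under Nonnormality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Yanagihara (2013). That theorem gives conditions on the penalty under which a normal-likelihood information criterion selects the true multivariate linear regression model when the errors are nonnormal, the number of explanatory variables is fixed, and the dimension $p$ and the sample size $n$ diverge with $p/n\to c_0\in[0,1)$. We keep the original assumptions on the design and on the noncentrality matrices, and the original tacit requirement that the criterion be defined with probability tending to one. Overspecified models are handled by a symmetric-polynomial argument, and underspecified models by the triangle inequality on a subspace of fixed dimension. No random matrix theory is used. The weaker penalty condition, obtained there for independent and identically distributed error components, turns out to suffice for dependent components as well. The fourth-moment assumption is needed only when $c_0=0$.

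**Key words:** AIC, BIC, Exchangeability, High-dimensional asymptotic framework, Multivariate linear regression model, Nonnormality, Variable selection.

## 1. Introduction

Multivariate linear regression relates an $n\times p$ response matrix $Y$ to a nonrandom $n\times k$ matrix $X=(x_1,\dots,x_n)'$ of explanatory variables. Throughout, $k$ is fixed, $X'1_n=0_k$, $\operatorname{rank}(X)=k$ and $n-p-k-2>0$. For $j\subseteq\omega=\{1,\dots,k\}$, let $X_j$ consist of the $k_j$ columns indexed by $j$. The candidate model $j$ is
$$Y\sim N_{n\times p}(1_n\mu'+X_j\Theta_j,\ \Sigma_j\otimes I_n),$$
whereas the data actually follow
$$Y=1_n\mu_*'+X_{j_*}\Theta_*+\mathcal E\Sigma_*^{1/2}.\tag{1}$$
Here $\Sigma_*$ is positive definite, and the rows of $\mathcal E$ are independent copies of a vector $\varepsilon$ with $E[\varepsilon]=0_p$ and $Cov[\varepsilon]=I_p$. The components of $\varepsilon$ may be dependent.

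A model is usually chosen by minimizing a penalized normal log-likelihood. Examples are the AIC (Akaike, 1974), the AIC$_c$ (Bedrick & Tsai, 1994), the BIC (Schwarz, 1978), the CAIC (Bozdogan, 1987) and the HQC (Hannan & Quinn, 1979). A criterion is called consistent if it selects $j_*$ with probability tending to one. Whether it does so depends on the limit taken:

- Large-sample (LS) asymptotic framework: $n\to\infty$, with $p$ and the distribution of $\varepsilon$ fixed.
- High-dimensional (HD) asymptotic framework: $n,p\to\infty$ with $c_{n,p}=p/n\to c_0\in[0,1)$.

The LS theory is classical (see, e.g., Nishii, 1984). The HD theory for normal errors is due to Yanagihara *et al.* (2015), who used Wishart distributions; see also Kono and Kubokawa (2022). Yanagihara (2013, th. 2) removed normality, and Fukui (2015) treated the analogous problem in canonical correlation analysis. Bai *et al.* (2018) used random matrix theory to obtain strong consistency with growing $k$. They assumed $c_0>0$ and independent, identically distributed entries with finite fourth moments, so their results do not contain Yanagihara's theorem.

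The proof in Yanagihara (2013) has two long parts. For overspecified models, it evaluates nine moments of the entries of a random projection matrix. For underspecified models, it splits a log-determinant into three terms by a singular value decomposition and bounds the largest eigenvalue of a $p\times p$ random matrix. This bound loses a factor of two in the penalty condition. The factor is recovered, for independent and identically distributed components, by the theorem of Bai and Yin (1993).

Our purpose is to replace both parts by short arguments. For the first, the required variance is an affine function of $\sum_i a_i^4$ for a unit vector $a$, so two easy evaluations control it. For the second, it is enough to look at the responses in the finitely many directions that carry the omitted signal. Under the assumptions of the original theorem, this gives the better penalty condition without independence of the components.

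The use of exchangeability and the determinant identity (8) below are taken from Yanagihara (2013). Our Lemma 1 is an inequality form of the classical permutation variance of a regression sum of squares (Box & Watson, 1962; Mardia, 1971). The second argument rests on the familiar principle that Wilks' $\Lambda$ cannot increase when response variables are added (Rao, 1973, chap. 8). All comparisons refer to the 2013 report. We have not had access to its journal version (Yanagihara, 2015) or to the sequel (Yanagihara, 2019), and we claim no priority for the weakened assumptions.

Section 2 fixes the notation and assumptions, and Section 3 states two lemmas. Section 4 records the LS case for completeness. Section 5, which does not depend on Section 4, proves the main theorem. Section 6 discusses the result, and the Appendix proves the lemmas.

## 2. Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $A\ge B$ if $A-B$ is positive semidefinite. Let $P_j$ be the orthogonal projection onto the column space of $X_j$, and put
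$$J_n=1_n1_n'/n,\qquad \Pi=I_n-J_n,\qquad N_j=\Pi-P_j,\qquad \hat\Sigma_j=Y'N_jY/n .$$
Given a nonrandom penalty $m(j)$, the criterion is
$$\mathrm{IC}_m(j)=n\log|\hat\Sigma_j|+np(\log2\pi+1)+m(j),$$
and $\hat j_m$ is its minimizer over a fixed family $\mathcal J$ of subsets of $\omega$. The five criteria above have $m(j)=d\,p\{k_j+(p+3)/2\}$, where $d$ equals $2$ (AIC), $2n/(n-k_j-p-2)$ (AIC$_c$), $\log n$ (BIC), $1+\log n$ (CAIC) or $2\log\log n$ (HQC).

Let $\mathcal J_+=\{j\in\mathcal J: j\supseteq j_*\}$ be the overspecified models and $\mathcal J_-=\mathcal J\setminus\mathcal J_+$ the underspecified ones. Put $k_*=k_{j_*}$ and $j_+=j\cup j_*$. Define
$$\mathcal A_j=N_jX_{j_*}\Theta_*\Sigma_*^{-1/2},\qquad \mathcal A_j'\mathcal A_j=\Gamma_j\Gamma_j',$$
where $\Gamma_j$ is a $p\times\gamma_j$ matrix of full column rank. Note that $\mathcal A_j=O$ when $j\supseteq j_*$. By (1), for every $j\subseteq\omega$,
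$$V_j:=n\Sigma_*^{-1/2}\hat\Sigma_j\Sigma_*^{-1/2}=(\mathcal A_j+N_j\mathcal E)'(\mathcal A_j+N_j\mathcal E).\tag{2}$$
If $j\subseteq\ell$, then $N_j\ge N_\ell$ and hence $V_j\ge V_\ell$. With $\mathcal D(j,\ell)=\log(|V_j|/|V_\ell|)$, we have
$$\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)=n\mathcal D(j,j_*)+m(j)-m(j_*).\tag{3}$$
Since $\mathcal J$ is finite, consistency follows if, for each $j\ne j_*$, (3) is positive with probability tending to one.

Assumptions A1–A6 and A2′ are those of Yanagihara (2013).

- **A0.** $P(|\hat\Sigma_{j_*}|>0)\to1$.
- **A1.** $j_*\in\mathcal J$.
- **A2.** $E[\|\varepsilon\|^4]$ is finite and is $O(p^2)$.
- **A3.** For $j\in\mathcal J_-$, $n^{-1}\Gamma_j\Gamma_j'$ converges to a matrix $\Omega_{j,0}$.
- **A4.** $n^{-1}X'X$ converges to a positive definite matrix.
- **A5.** $\sum_{i=1}^n\|x_i\|^4=o(n^2)$.
- **A6.** For $j\in\mathcal J_-$, $\gamma_j$ is eventually constant and $(np)^{-1}\Gamma_j'\Gamma_j$ converges to a positive definite matrix.
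- **A2′.** The components of $\varepsilon$ are independent copies of one fixed random variable with a finite fourth moment.

Clearly A2′ implies A2. Assumption A0 says only that $\mathrm{IC}_m(j_*)$ is defined. It is tacit in the original proof, which inverts the residual matrices. It holds automatically under A2′, or when $\varepsilon$ has a density, but it does not follow from A2 (see Appendix C).

For $a\in\mathbb R^n$, put $t(a)=\sum_ia_i^4$. If $a=Xb$ is a unit vector, then $\|b\|^2\le1/\lambda_{\min}(X'X)$ and $a_i^4\le\|x_i\|^4\|b\|^4$. Thus A4 and A5 give, uniformly over such $a$,
$$t(a)\le\sum_{i=1}^n\|x_i\|^4\big/\lambda_{\min}(X'X)^2\to0 .\tag{4}$$

## 3. Preliminaries

The two lemmas of this section are finite-sample inequalities, proved in Appendices A and B. The first bounds a quadratic form in an exchangeable matrix.

**Lemma 1** *Let $n\ge10$, and let $M=(m_{il})$ be a random symmetric $n\times n$ matrix with $M1_n=0_n$, $\operatorname{tr}(M)=0$ and $E[\|M\|^2]<\infty$. Suppose that its distribution is unchanged when any permutation is applied to both its rows and its columns. Then, for every nonrandom unit vector $a$ with $a'1_n=0$,*
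$$E[(a'Ma)^2]\le 11n^{-2}E[\|M\|^2]+5\,t(a)\,E[m_{11}^2].$$

The second bounds a leverage. It is needed only when $c_0=0$.

**Lemma 2** *Let $Z=(z_1,\dots,z_n)'$ have independent, identically distributed rows with $E[z_1z_1']=I$ and $E[\|z_1\|^4]<\infty$. Let $H=(h_{il})$ be the orthogonal projection onto the column space of $Z$. Then*
$$E[h_{11}^2]\le4n^{-2}E[\|z_1\|^4].$$

## 4. Consistency under the LS Asymptotic Framework

The argument here is the standard one. Expanding (2) gives
$$V_j=\Gamma_j\Gamma_j'+\mathcal E'\mathcal E+(\mathcal A_j'\mathcal E+\mathcal E'\mathcal A_j)-\mathcal E'(J_n+P_j)\mathcal E .$$
For nonrandom $B$ we have $E[\|B'\mathcal E\|^2]=p\|B\|^2$. So, under A3, the third term is $O_p(n^{1/2})$ and the fourth is $O_p(1)$. Also $\mathcal E'\mathcal E/n\xrightarrow{p}I_p$ by the law of large numbers. Therefore
$$\mathcal D(j,j_*)\xrightarrow{p}\log|I_p+\Omega_{j,0}|\qquad(j\in\mathcal J_-),$$
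$$-n\mathcal D(j,j_*)=\operatorname{tr}\{\mathcal E'(P_j-P_{j_*})\mathcal E\}+o_p(1)=O_p(1)\qquad(j\in\mathcal J_+).$$
Under A2, A4 and A5, (4) and Lyapunov's central limit theorem show that the trace converges in distribution to $\chi^2_{p(k_j-k_*)}$, which has unbounded support when $j\ne j_*$. Inserting these facts into (3) proves the following.

**Theorem 1** *Suppose that A1 and A3 hold. In the LS framework, $\mathrm{IC}_m$ is consistent if*

- *C1-1. $m(j)-m(j_*)\to\infty$ for all $j\in\mathcal J_+\setminus\{j_*\}$, and*
- *C1-2′. $\liminf\{m(j)-m(j_*)\}/n>-\log|I_p+\Omega_{j,0}|$ for all $j\in\mathcal J_-$.*

*If A2, A4 and A5 also hold, C1-1 is necessary.*

When every $\Omega_{j,0}$ is nonzero, as the original argument also requires, C1-2′ follows from the condition $\{m(j)-m(j_*)\}/n\to0$ of Yanagihara (2013, th. 1). That condition is also stated there to be necessary. We do not claim this, because it can fail for a given true model: the penalty $m(j)=\delta n(k_j+1)$ satisfies C1-1 and C1-2′ for small $\delta>0$.

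## 5. Consistency under the HD Asymptotic Framework

Assume A0, A1 and A4–A6, and assume A2 if $c_0=0$. Let
$$\psi(c)=-c^{-1}\log(1-c),\qquad\psi(0)=1,$$
which is continuous and increasing on $[0,1)$.

**Overspecified models.** Let $U=\Pi\mathcal E$, let $r\le p$ be its rank, and let $W$ be the orthogonal projection onto its column space. Put
$$M=W-\frac{r}{n-1}\Pi .$$
Permuting the rows of $\mathcal E$ permutes the rows and columns of $M$. Moreover,
$$M1_n=0_n,\qquad\operatorname{tr}(M)=0,\qquad\|M\|^2=r-\frac{r^2}{n-1}\le p ,$$
so Lemma 1 applies.

The matrix $H=J_n+W$ is the projection onto the column space of $Z=(1_n,\mathcal E)$. The diagonal entries $m_{ii}=h_{ii}-(r+1)/n$ are those of $H$ minus their average. Hence $\sum_im_{ii}^2\le\sum_ih_{ii}^2$, and by exchangeability
$$E[m_{11}^2]\le E[h_{11}^2]=O(c_{n,p}^2).\tag{5}$$
The last bound is trivial if $c_0>0$, because $0\le h_{11}\le1$. If $c_0=0$, it follows from A2 and Lemma 2 with $z_1=(1,\varepsilon')'$. By Lemma 1, (4) and (5), nonrandom unit vectors $a$ in the column space of $X$ satisfy
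$$c_{n,p}^{-2}\,E[(a'Ma)^2]\le 11/p+O(t(a))\to0 .\tag{6}$$

Now let $j_*\subseteq\ell\subseteq\omega$, and let $Q=(q_1,\dots,q_{k_\ell})$ be a nonrandom orthonormal basis of the column space of $X_\ell$. Applying (6) to the vectors $q_s$ and $(q_s+q_u)/\sqrt2$, $s\ne u$, gives $Q'MQ=o_p(c_{n,p})$. Since $U'U\ge V_{j_*}$, A0 shows that $r=p$ with probability tending to one. Therefore
$$Q'WQ=\frac{r}{n-1}I_{k_\ell}+Q'MQ=c_{n,p}\{I_{k_\ell}+o_p(1)\}.\tag{7}$$
When $r=p$, we have $W=U(U'U)^{-1}U'$. As $V_\ell=U'U-U'QQ'U$, the identity $|I-AB|=|I-BA|$ gives
$$|V_\ell|=|U'U|\,|I_{k_\ell}-Q'WQ| .\tag{8}$$
Since $c_0<1$, (7) and (8) with $\ell=\omega$ show that $V_\omega$ is positive definite with probability tending to one. The same then holds for every $V_j\ge V_\omega$, and we work on this event from now on.

By (7), each eigenvalue $\theta$ of $Q'WQ$ satisfies
$$-c_{n,p}^{-1}\log(1-\theta)=(\theta/c_{n,p})\,\psi(\theta)\xrightarrow{p}\psi(c_0).$$
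Dividing (8) by the same identity for $j_*$, we obtain
$$\frac np\,\mathcal D(\ell,j_*)\xrightarrow{p}-(k_\ell-k_*)\,\psi(c_0)\qquad(j_*\subseteq\ell\subseteq\omega).\tag{9}$$

**Underspecified models.** Let $j\in\mathcal J_-$, and let $G$ be a nonrandom $p\times\gamma_j$ matrix whose columns are an orthonormal basis of the column space of $\Gamma_j$. Put
$$\lambda=\lambda_{\min}(\Gamma_j'\Gamma_j),\qquad\tau=(n\log p)^{1/2},\qquad\rho=(\sqrt\lambda/\tau-1)^2 .$$
By A6, $\lambda$ is of exact order $np$. Hence $\sqrt\lambda>\tau$ eventually, and $\log\rho/\log p\to1$.

Since $E[\|\mathcal EG\|^2]=n\gamma_j$, Markov's inequality shows that $\|\mathcal EG\|\le\tau$ with probability at least $1-\gamma_j/\log p$. On this event, every unit vector $v$ in the column space of $G$ satisfies $\|\mathcal Ev\|\le\tau$ and $\|\mathcal A_jv\|=\|\Gamma_j'v\|\ge\sqrt\lambda$. By (2) and the triangle inequality,
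$$(v'V_jv)^{1/2}\ge\sqrt\lambda-\tau,\qquad(v'V_{j_+}v)^{1/2}=\|N_{j_+}\mathcal Ev\|\le\tau .$$
Thus the quotient $v'V_jv/v'V_{j_+}v$ is at least $\rho$ on a subspace of dimension $\gamma_j$. It is at least $1$ for all $v\ne0$, because $V_j\ge V_{j_+}$. By the Courant–Fischer min–max principle, $V_{j_+}^{-1}V_j$ has $\gamma_j$ eigenvalues that are at least $\rho$, and the others are at least $1$. Hence
$$\mathcal D(j,j_+)\ge\gamma_j\log\rho .$$
Finally, $\mathcal D(j,j_*)=\mathcal D(j,j_+)+\mathcal D(j_+,j_*)$, and the last term is $O_p(1)$ by (9). It follows that, for every $\delta>0$,
$$P\big(\mathcal D(j,j_*)\ge(\gamma_j-\delta)\log p\big)\to1 .\tag{10}$$

Divide (3) by $p$ and use (9) when $j\in\mathcal J_+$. Divide it by $n\log p$ and use (10) when $j\in\mathcal J_-$. This proves the main theorem.

**Theorem 2** *Suppose that A0, A1 and A4–A6 hold, and that A2 holds if $c_0=0$. In the HD framework, $\mathrm{IC}_m$ is consistent if*

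- *C2-1. $\liminf\{m(j)-m(j_*)\}/p>(k_j-k_*)\psi(c_0)$ for all $j\in\mathcal J_+\setminus\{j_*\}$, and*
- *C2-2′. $\liminf\{m(j)-m(j_*)\}/(n\log p)>-\gamma_j$ for all $j\in\mathcal J_-$.*

*Conversely, if $\limsup\{m(j)-m(j_*)\}/p<(k_j-k_*)\psi(c_0)$ for some $j\in\mathcal J_+\setminus\{j_*\}$, then $P(\hat j_m=j_*)\to0$.*

Yanagihara (2013, th. 2) asserts consistency in two cases. The first is under A2, C2-1 and condition C2-2, which has $-\gamma_j/2$ in place of $-\gamma_j$. The second is under A2′, C2-1 and C2-2′. Since C2-2 implies C2-2′ and A2′ implies A2, Theorem 2 contains both.

We next apply the theorem to the five criteria. For $k_j\ne k_*$, the ratio $\{m(j)-m(j_*)\}/\{p(k_j-k_*)\}$ equals $2$ for the AIC. For the AIC$_c$, it tends to $(2-c_0)/(1-c_0)^2$, which exceeds $1/(1-c_0)\ge\psi(c_0)$. For the other three criteria, it diverges. Moreover,
$$c_{n,p}\frac{\log n}{\log p}=c_{n,p}-\frac{c_{n,p}\log c_{n,p}}{\log p}\to c_0 .$$
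So the limit in C2-2′ is $c_0(k_j-k_*)$ for the BIC and CAIC, and $0$ for the others. Let $c_a\approx0.797$ be the solution of $\psi(c_a)=2$.

**Corollary 1** *Under the assumptions of Theorem 2, the following hold in the HD framework.*

*(i) The AIC is consistent if $c_0<c_a$. It is inconsistent if $c_0>c_a$ and $\mathcal J_+\ne\{j_*\}$.*

*(ii) The AIC$_c$ and the HQC are consistent.*

*(iii) The BIC and the CAIC are consistent if $c_0(k_*-k_j)<\gamma_j$ for all $j\in\mathcal J_-$.*

## 6. Conclusion and Discussion

The HD consistency theorem reduces to the two estimates (9) and (10). Their proofs use no mixed moments of the entries of $W$, no cumulant formulas, and no bound on an extreme eigenvalue of a large random matrix.

Under the assumptions of Theorem 2, the penalty conditions agree with those of Yanagihara *et al.* (2015) for normal errors. Yanagihara (2013, sec. 7) suggested that C2-2′ might suffice if $E[\|\varepsilon\|^{2s}]=O(p^s)$ for all $s\ge1$. Theorem 2 shows that $s=2$ is enough, and that nothing beyond $Cov[\varepsilon]=I_p$ is required of the moments when $c_0>0$. The earlier loss came from bounding the noise in its worst direction, whereas only its size in $\gamma_j$ nonrandom directions is needed.

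The case $c_0=0$ also deserves comment. Equation (31) of Yanagihara (2013) then gives only $\mathcal D(j,j_*)\xrightarrow{p}0$, while C2-1 requires $\mathcal D(j,j_*)$ to be known up to an error $o_p(p/n)$. Estimate (9) has this accuracy for every $c_0\in[0,1)$.

Our argument is limited to fixed $k$ and to convergence in probability. Also, (10) is one-sided, so we do not claim that C2-2′ is necessary.

## Appendix

### A. Proof of Lemma 1

The function $F(a)=E[(a'Ma)^2]$ is a homogeneous symmetric polynomial of degree four in $a_1,\dots,a_n$. It is therefore a polynomial in the power sums $\sum_ia_i^s$, $1\le s\le4$. The first power sum vanishes when $a'1_n=0$, so there are constants $\alpha,\beta$ with
$$F(a)=\alpha\|a\|^4+\beta\,t(a)\qquad(a'1_n=0).\tag{A.1}$$
We evaluate this identity twice.

First, average it over $a=\Pi g$, where $g\sim N_n(0_n,I_n)$ is independent of $M$. We have $E[\|\Pi g\|^4]=n^2-1$ and $E[t(\Pi g)]=3(n-1)^2/n$. Since $\Pi M\Pi=M$ and $\operatorname{tr}(M)=0$, we also have $E[(g'\Pi M\Pi g)^2\mid M]=2\|M\|^2$. Thus
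$$\alpha+\beta t_0=f_0,\qquad\text{where}\quad f_0=\frac{2E[\|M\|^2]}{n^2-1},\quad t_0=\frac{3(n-1)}{n(n+1)}<\frac3n .$$

Second, take the unit vector $b=\{n/(n-1)\}^{1/2}\Pi e_1$, where $e_1=(1,0,\dots,0)'$. This gives
$$\alpha+\beta t_1=f_1,\qquad\text{where}\quad f_1=\Big(\frac n{n-1}\Big)^2E[m_{11}^2],\quad t_1=t(b)\ge b_1^4=\Big(1-\frac1n\Big)^2 .$$

For $n\ge10$ we have $t_1-t_0>1/2$, and so $|\beta|\le2(f_0+f_1)$. A unit vector $a$ satisfies $1/n\le t(a)\le1$, whence $|t(a)-t_0|\le2t(a)$. By (A.1),
$$F(a)=f_0+\beta\{t(a)-t_0\}\le5f_0+4\,t(a)f_1 .$$
For $n\ge10$, $5f_0\le11n^{-2}E[\|M\|^2]$ and $4f_1\le5E[m_{11}^2]$. This proves the lemma. ∎

### B. Proof of Lemma 2

Put $R=(r_{il})=H-ZZ'/n$. This matrix vanishes on the orthogonal complement of the column space of $Z$. On that column space, its eigenvalues are $1-\theta$, where $\theta$ runs over the nonzero eigenvalues of $Z'Z/n$. Hence $\|R\|^2\le\|I-Z'Z/n\|^2$. The $r_{ii}$ are identically distributed and the $z_i$ are independent, so
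$$nE[r_{11}^2]\le E[\|I-Z'Z/n\|^2]=n^{-1}E[\|z_1z_1'-I\|^2]\le n^{-1}E[\|z_1\|^4].$$
Since $h_{11}=r_{11}+\|z_1\|^2/n$, the inequality $(x+y)^2\le2x^2+2y^2$ completes the proof. ∎

### C. On Assumption A0

If $(1_n,X,\mathcal E)$ has full column rank, then $V_{j_*}$ is nonsingular. This holds almost surely when $\varepsilon$ has a density.

Under A2′, we use a standard argument (cf. Odlyzko, 1988). Let $\eta<1$ be the largest probability with which a component of $\varepsilon$ takes a single value. In a subspace of $\mathbb R^n$ of dimension $s$, some $s$ coordinates determine the others. So a column of $\mathcal E$ lies in a given such subspace with probability at most $\eta^{n-s}$. Adding the independent columns one at a time, we see that $(1_n,X,\mathcal E)$ is rank deficient with probability at most $p\,\eta^{n-k-p}$. This tends to $0$ because $c_0<1$.

To see that A2 does not imply A0, let $c_0>0$ and let $\varepsilon$ be uniform on the $2p$ vectors $\pm\sqrt p\,e_1,\dots,\pm\sqrt p\,e_p$, where the $e_i$ are the coordinate vectors of $\mathbb R^p$. Then $Cov[\varepsilon]=I_p$ and $\|\varepsilon\|^4=p^2$. The number of zero columns of $\mathcal E$ has mean $p(1-1/p)^n\to\infty$, and its variance is at most its mean. Hence, with probability tending to one, $\mathcal E$ has a zero column and $\mathrm{IC}_m(j_*)$ is undefined.
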